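\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bm}{\boldsymbol}
\newcommand{\dd}{\,\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Does Equity Increase Aggregate Ambiguity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When dependence is unknown, equalizing resources enlarges the set of possible distributions of the total loss, provided that the individual loss distribution is affine in the resource. We study when this proviso is necessary. Consider $n$ nonnegative losses whose distribution functions vary continuously with the resource. If each loss occurs with probability at most $1/n$, then the equal allocation always has the largest set if and only if the distribution is affine in the resource. The constant $1/n$ is sharp. The same equivalence holds for decreasing densities on $[0,\infty)$, with no further condition for $n=2$ and under a bound on truncated means for $n\ge3$. If instead the quantiles are affine in the resource and one tail is integrable, the property holds for $n=2$ only when resources merely translate the loss. These results disprove, for every $n\ge2$, a conjecture of Chen, Liu, Liu and Wang on quantile mixtures. For losses in $\{0,\dots,m\}$ whose interior values each have probability at least $1/n$, the exact condition is weaker: an affine mean and a concave stop-loss transform. Finally, the inclusion holds for distribution functions that are harmonic in the resource and the loss level, and it holds for symmetric $\alpha$-stable scale families exactly when $\alpha\le1$.
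\end{abstract}

\section{Introduction}

Protective resources can make a loss less likely, or they can make it less severe. As a motivating example, suppose that three units of flood protection are shared between two towns, and that a town with $\theta$ units suffers a loss that is uniform on $[0,3-\theta]$. The dependence between the two losses is unknown. Under the unequal allocation $(1,2)$, the total loss may be an integer with probability one: take $X_1$ uniform on $[0,2]$ and $X_2=\lceil X_1\rceil-X_1$. Under the equal allocation $(3/2,3/2)$ this is impossible, since the two fractional parts would have to add up to one, while each has mean $5/12$. A planner who minimizes the worst-case expectation of the increasing function $s-\operatorname{dist}(s,\mathbb Z)$ of the total loss $s$ therefore strictly prefers equality. Here equity removes a possible distribution of the total loss, and ambiguity aversion can favor equity.

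We call the map $\theta\mapsto F_\theta$ from resources to loss distributions a \emph{technology}. Two basic kinds correspond to the self-protection and self-insurance of \cite{EB72}.
\begin{itemize}
\item \textbf{Probability reduction.} A vaccine moves probability from a bad outcome to a good one. With constant returns, the distribution function $F_\theta$ is affine in $\theta$.
\item \textbf{Severity reduction.} A sprinkler system scales the damage down. With constant returns, the quantile function $F_\theta^{-1}$ is affine in $\theta$.
\end{itemize}

The study of equity in public risk goes back to \cite{K80}, who showed for independent fatalities that equity makes the total loss riskier. \cite{BRT18} examined this conflict under specified dependence. \cite{BLMW26} leave the dependence unspecified and compare \emph{aggregation sets}, the sets of possible distributions of the aggregate loss. For affine technologies, they show that a more equitable allocation has a larger aggregation set. For convex technologies, they obtain the same conclusion in a weaker order. These are sufficient conditions. How widely the conflict applies to the total loss depends on whether they are also necessary.

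There was good reason to expect the conflict under severity reduction as well. Write $\D(\mathbf F)$ for the aggregation set of the sum with marginals $\mathbf F=(F_1,\dots,F_n)$. For a doubly stochastic matrix $\Lambda$, let $\Lambda\otimes\mathbf F$ be the tuple with quantile functions $\Lambda\mathbf F^{-1}$. \cite{CLLW22} noted that the inclusion
\begin{equation}\label{eq:conj}
\D(\mathbf F)\subseteq\D(\Lambda\otimes\mathbf F)
\end{equation}
can fail for two-point distributions, and in their concluding section they conjectured that it holds for decreasing densities. They proved the resulting inequality for the worst-case Value-at-Risk, which \cite{LL26} extended to Range-Value-at-Risk for scale families. Using \cite{MWW19}, they also proved \eqref{eq:conj} for the full averaging of $n\ge3$ uniform marginals. The obstacle to further progress is that aggregation sets have been described in very few cases. Even two uniform marginals lead to an infinite family of joint tail bounds \citep{CK26}. The fractional-part argument in our example comes from the analysis of that case by \cite{MWW19}.

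This paper gives necessary and sufficient conditions for the conflict in three settings, without describing the aggregation sets. Section \ref{sec:model} presents the model. In Section \ref{sec:main}, we treat nonnegative losses, with distribution functions continuous in $\theta$, that either occur with probability at most $1/n$ or have decreasing densities (subject to a bound on truncated means if $n\ge3$). In this class, equity enlarges the aggregation set \emph{only} for affine technologies (Theorem \ref{th:affine}). For benefits in the same class, convexity is necessary and sufficient for the weaker order (Theorem \ref{th:benefit}). No moment condition is needed. Thus both general theorems of \cite{BLMW26} have converses in which only the sum is observed.

In Section \ref{sec:severity}, we treat severity reduction with no assumption on the shape of the distribution. If one tail is integrable, the conflict holds for two individuals only when resources translate the loss (Theorem \ref{th:severity}). For every $n\ge2$, the conjecture \eqref{eq:conj} fails even for the full averaging of a scale family of gamma distributions (Corollary \ref{cor:conj}).

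The remaining sections establish the conflict for technologies that are not convex. In Section \ref{sec:dense}, we treat bounded integer losses whose interior values each have probability at least $1/n$. There the exact condition for the equal allocation to be the most ambiguous, in the weaker order, is concavity of the stop-loss transform in $\theta$ (Theorem \ref{th:dense}). This shows that the threshold of one expected victim in Theorem \ref{th:affine} is sharp. Section \ref{sec:harmonic} covers subharmonic technologies and symmetric stable scale families. Appendix \ref{sec:app} contains the longer supporting proofs.

\section{General model}\label{sec:model}

\subsection{Allocation problem}

Let $n\ge2$ and let $\Theta\subseteq\R$ be an open interval. We identify distributions with their cdfs. We write $\bar F=1-F$, and $F^{-1}$ is the left-continuous quantile function. Throughout, $U$ is uniform on $(0,1)$, monotonicity is meant in the weak sense, and probability spaces are enlarged when extra randomization is needed. The aggregation set of the sum is
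$$
\D(F_1,\dots,F_n)=\{\text{cdf of }X_1+\dots+X_n:\ X_i\sim F_i,\ i=1,\dots,n\}.
$$
A technology is a family $(F_\theta)_{\theta\in\Theta}$, and $X_\theta$ denotes a random variable with cdf $F_\theta$. The technology is \emph{affine} (\emph{convex}) if $\theta\mapsto F_\theta(x)$ is affine (convex) for every $x$. For an allocation $\bm\theta\in\Theta^n$, put $\D(\bm\theta)=\D(F_{\theta_1},\dots,F_{\theta_n})$.

\subsection{Equity and aggregate ambiguity}

An allocation $\bm\theta$ is more equitable than $\bm\gamma$, written $\bm\theta\le_{\rm m}\bm\gamma$, if $\bm\theta=\Lambda\bm\gamma$ for a doubly stochastic matrix $\Lambda$. Equivalently, $\bm\theta$ arises from $\bm\gamma$ by finitely many Pigou--Dalton transfers and permutations \citep{MOA11}. We write $F\le_{\rm st}G$ if $F\ge G$ pointwise. Following \cite{BLMW26}, $\mathcal M_1\precsim\mathcal M_2$ means that every $F\in\mathcal M_1$ satisfies $F\le_{\rm st}G$ for some $G\in\mathcal M_2$.

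\begin{definition}[The conflict]
We consider the following properties of a technology.
\begin{itemize}
\item[$(\mathrm C_n)$] $\D(\bm\gamma)\subseteq\D(\bm\theta)$ for all $\bm\theta,\bm\gamma\in\Theta^n$ with $\bm\theta\le_{\rm m}\bm\gamma$.
\item[$(\mathrm E_n)$] $\D(\bm\gamma)\subseteq\D(\bar\gamma,\dots,\bar\gamma)$ for all $\bm\gamma\in\Theta^n$, where $\bar\gamma=\sum_i\gamma_i/n$.
\end{itemize}
Properties $(\mathrm C_n^*)$ and $(\mathrm E_n^*)$ are obtained by replacing $\subseteq$ with $\precsim$.
\end{definition}

Property $(\mathrm C_n)$ says that every move toward equity increases ambiguity. It implies $(\mathrm E_n)$, which says only that full equality is the most ambiguous allocation. Theorems 1 and 2 of \cite{BLMW26}, applied to the sum, state that
\begin{equation}\label{eq:known}
\text{convex}\ \Longrightarrow\ (\mathrm C_n^*),\qquad\text{affine}\ \Longrightarrow\ (\mathrm C_n).
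\end{equation}

\begin{remark}\label{rem:mean}
Suppose that $\E[X_\theta]$ is finite and convex in $\theta$, so that resources have nonincreasing returns on average. Then the starred and unstarred properties coincide. Indeed, if $\bm\theta\le_{\rm m}\bm\gamma$, the expected total loss is no larger under $\bm\theta$ than under $\bm\gamma$. Hence $F\le_{\rm st}G$ with $F\in\D(\bm\gamma)$ and $G\in\D(\bm\theta)$ forces $F=G$.
\end{remark}

Aggregation sets are convex and weakly compact. By Proposition 1 of \cite{BLMW26}, $(\mathrm E_n^*)$ therefore fails exactly when some maxmin planner with an increasing disutility strictly prefers an equal allocation to an unequal one with the same budget.

We will repeatedly pass inclusions to the limit.

\begin{lemma}\label{lem:limit}
Suppose that $F_i^k\to F_i$ and $G_i^k\to G_i$ weakly for each $i$. If $\D(\mathbf F^k)\subseteq\D(\mathbf G^k)$ for all $k$, then $\D(\mathbf F)\subseteq\D(\mathbf G)$.
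\end{lemma}
\begin{proof}
Write a coupling of $\mathbf F$ as $(F_i^{-1}(U_i))_i$ with each $U_i$ uniform. Then $S_k=\sum_i(F_i^k)^{-1}(U_i)$ converges almost surely to its sum $S$. Choose couplings of $\mathbf G^k$ whose sums have the laws of $S_k$. By Prokhorov's theorem a subsequence converges weakly, and the limit is a coupling of $\mathbf G$ whose sum has the law of $S$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Sparse losses}

\begin{definition}[Sparse technology]\label{def:sparse}
A technology of distributions on $[0,\infty)$ is \emph{$n$-sparse} if $\theta\mapsto F_\theta(x)$ is continuous for every $x>0$ and one of the following holds.
\begin{enumerate}[(a)]
\item $\p(X_\theta>0)\le1/n$ for all $\theta$.
\item Every $F_\theta$ is concave on $[0,\infty)$. If $n\ge3$, then also $\E[X_\theta\mid X_\theta\le t]<t/n$ for all $\theta$ and all $t>0$ with $F_\theta(t)<1$.
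\end{enumerate}
\end{definition}

Condition (a) describes rare events and leaves the size of a loss unrestricted. A concave cdf on $[0,\infty)$ has a decreasing density, possibly together with an atom at zero.

\begin{example}\label{ex:sparse}
Exponential, half-normal, Lomax and uniform distributions with left endpoint $0$ give $2$-sparse technologies whenever their parameters depend continuously on $\theta$.

Gamma distributions with shape $\alpha\le1/(n-1)$ and continuously varying scale give $n$-sparse technologies. Their density is $x^{\alpha-1}$ times a strictly decreasing function, so $\E[X_\theta\mid X_\theta\le t]<t\alpha/(1+\alpha)\le t/n$.
\end{example}

\subsection{A counting bound}

For $t>0$, define the increasing function $N_t(s)=\sum_{k=1}^n\one_{\{s>kt\}}$. If $k\ge1$ of the nonnegative numbers $y_1,\dots,y_n$ exceed $t$, then their sum exceeds $kt$. Hence
\begin{equation}\label{eq:count}
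\sum_{i=1}^n\one_{\{y_i>t\}}\le N_t(y_1+\dots+y_n).
\end{equation}
Bounds of this type are familiar in bin packing \citep{FS01}, and related staircase bounds appear in \cite{CK26}. What we need is that \eqref{eq:count} can hold with equality when the marginals are \emph{different}.

Call a tuple $\mathbf F$ of distributions on $[0,\infty)$ \emph{exact at $t$} if some coupling of $\mathbf F$ gives equality in \eqref{eq:count} almost surely. Suppose that $\mathbf F$ is exact at $t$, that $\mathbf G$ is a tuple on $[0,\infty)$, and that each element of $\D(\mathbf F)$ stochastically dominates some element of $\D(\mathbf G)$. The last condition holds if $\D(\mathbf F)\subseteq\D(\mathbf G)$. Taking expectations in \eqref{eq:count} then gives
\begin{equation}\label{eq:tails}
\sum_{i=1}^n\bar G_i(t)\le\sum_{i=1}^n\bar F_i(t).
\end{equation}

\begin{lemma}\label{lem:exact}
Let $F_1,\dots,F_n$ be distributions on $[0,\infty)$, let $t>0$, and assume that
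\begin{equation}\label{eq:compare}
\max_i\bar F_i(2t)\le p:=\min_i\bar F_i(t)<1.
\end{equation}
Put $W_i=F_i^{-1}((1-p)U)$ and $R_i=W_i-t\one_{\{W_i>t\}}$. Then $\mathbf F$ is exact at $t$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\bar F_i(0)\le1/n$ for all $i$;
\item $n=2$ and $\p(R_i\le x)\ge x/t$ for $x\in[0,t]$ and $i=1,2$, which holds if $F_1$ and $F_2$ are concave on $[0,\infty)$;
\item every $F_i$ is concave on $[0,\infty)$ and $\sum_i\E[W_i]<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:compare}, $F_i^{-1}(u)>t$ for $u>1-p$, and $W_i\le2t$. In particular, $0\le R_i\le t$.

It suffices to couple the laws of the $R_i$ so that $\sum_iR_i\le t$. To see this, draw each $W_i$ from its conditional law given $R_i$. If exactly $k$ of the $W_i$ exceed $t$, then $\sum_iW_i\le(k+1)t$, so \eqref{eq:count} is an equality. On an independent event of probability $p$, replace every $W_i$ by $F_i^{-1}(1-p+pU)$. On that event both sides of \eqref{eq:count} equal $n$. The resulting vector has marginals $\mathbf F$.

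In case (i), $\p(R_i>0)=(\bar F_i(0)-p)/(1-p)\le1/n$. We can therefore make the events $\{R_i>0\}$ disjoint, as in the mutually exclusive coupling of \cite{DD99}.

In case (ii), couple so that $R_1\le tU$ and $R_2\le t(1-U)$. If $F_i$ is concave, so is the cdf $K_i=\min\{F_i/(1-p),1\}$ of $W_i$. Then
$$
\p(R_i\le x)=K_i(x)+K_i(t+x)-K_i(t),\qquad x\in[0,t],
$$
is concave in $x$ and equals $1$ at $t$. It is thus at least $x/t$.

In case (iii), each $R_i$ has a concave cdf by the last display, and $\sum_i\E[R_i]<t$. Spread the atom at zero of each $R_i$ uniformly over $[0,\varepsilon]$, with $\varepsilon<t$ so small that the means still add up to less than $t$. Then mix each law with the uniform law on $[0,t]$, using the common positive weight that makes the means add up to $t$. Both operations increase the laws stochastically. By Theorem 3.2 of \cite{WW16}, $n$ distributions with support $[0,t]$ and decreasing densities admit a coupling with constant sum if their means add up to a number in $[t,(n-1)t]$. The modified laws thus have a coupling with sum $t$, and the $R_i$ can be coupled below it.
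\end{proof}

We will use the following elementary fact. A continuous function $g$ on $\Theta$ is convex if, for each $\theta$,
\begin{equation}\label{eq:local}
2g(\theta)\le g(\theta-\delta)+g(\theta+\delta)\quad\text{for all sufficiently small }\delta>0.
\end{equation}
Otherwise $g$ minus one of its chords has a positive maximum between the endpoints of the chord, and \eqref{eq:local} fails at the leftmost maximizer.

\begin{proposition}\label{prop:key}
Consider an $n$-sparse technology. Suppose that, for every $\bm\gamma\in\Theta^n$, each element of $\D(\bm\gamma)$ stochastically dominates some element of $\D(\bar\gamma,\dots,\bar\gamma)$. Then $\theta\mapsto\bar F_\theta(t)$ is convex for every $t>0$.
\end{proposition}
\begin{proof}
Fix $\theta$ and $t$. We check \eqref{eq:local} for $g(\theta)=\bar F_\theta(t)$. This is trivial if $\bar F_\theta(t)=0$. Otherwise, let $j\ge0$ be the smallest integer with $\bar F_\theta(2^{j+1}t)<\bar F_\theta(t)$, and set $t'=2^jt$. Then
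$$
\bar F_\theta(2t')<\bar F_\theta(t')=\bar F_\theta(t)<1.
$$
In case (b) of Definition \ref{def:sparse} we have $t'=t$, because a concave cdf increases strictly until it reaches $1$.

Take $\bm\gamma=(\theta-\delta,\theta+\delta,\theta,\dots,\theta)$. By continuity, $(F_{\gamma_i})_i$ satisfies \eqref{eq:compare} at $t'$ for small $\delta$. It is exact at $t'$ by Lemma \ref{lem:exact}(i) in case (a), and by Lemma \ref{lem:exact}(ii) in case (b) with $n=2$. In case (b) with $n\ge3$, the cdf of $W_i$ converges on $(0,\infty)$ to $\min\{F_\theta/F_\theta(t),1\}$ as $\delta\to0$. Since $W_i\le2t$,
$$
\sum_i\E[W_i]\longrightarrow n\,\E[X_\theta\mid X_\theta\le t]<t,
$$
so Lemma \ref{lem:exact}(iii) applies for small $\delta$. In all cases, \eqref{eq:tails} yields
$$
2\bar F_\theta(t)=2\bar F_\theta(t')\le\bar F_{\theta-\delta}(t')+\bar F_{\theta+\delta}(t')\le\bar F_{\theta-\delta}(t)+\bar F_{\theta+\delta}(t).
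$$
This is \eqref{eq:local}.
\end{proof}

\subsection{Exact conditions for the conflict}

\begin{theorem}\label{th:affine}
Let $n\ge2$. For an $n$-sparse technology, the following are equivalent:
\begin{enumerate}[(i)]
\item the technology is affine;
\item $(\mathrm C_n)$ holds;
\item $(\mathrm E_n)$ holds.
\end{enumerate}
If $\E[X_\theta]$ is finite and convex in $\theta$, these are also equivalent to $(\mathrm C_n^*)$ and to $(\mathrm E_n^*)$.
\end{theorem}
\begin{proof}
By \eqref{eq:known} and Remark \ref{rem:mean}, only (iii)$\Rightarrow$(i) needs proof. Fix any $\theta$ and $\delta$ with $\theta\pm\delta\in\Theta$. By Proposition \ref{prop:key},
$$
\Delta(t):=\bar F_{\theta-\delta}(t)+\bar F_{\theta+\delta}(t)-2\bar F_\theta(t)\ge0,\qquad t>0.
$$
Let $\bm\gamma=(\theta-\delta,\theta+\delta,\theta,\dots,\theta)$, and choose $c>0$ with $\bar F_{\gamma_i}(c)\le1/n$ for all $i$. Couple $X_i\sim F_{\gamma_i}$ so that the events $\{X_i>c\}$ are disjoint, and let $S=\sum_iX_i$. For $K>0$,
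$$
\sum_i\min\{X_i,K\}\le\min\{S,K\}+(n-1)c\,\one_{\{S>K\}}.
$$
By $(\mathrm E_n)$, $S$ has the law of a sum of $n$ variables with cdf $F_\theta$. Subadditivity of $x\mapsto\min\{x,K\}$ gives $\E[\min\{S,K\}]\le n\E[\min\{X_\theta,K\}]$. Therefore
$$
\int_0^K\Delta(t)\dd t\le(n-1)c\,\p(S>K)\longrightarrow0\qquad\text{as }K\to\infty.
$$
Since $\Delta$ is nonnegative and right-continuous, it vanishes. So for $t>0$, the continuous function $\theta\mapsto F_\theta(t)$ is midpoint affine, hence affine. The case $t=0$ follows by right-continuity.
\end{proof}

For a sparse technology with nonincreasing returns on average, there are thus only two possibilities. Either it is affine, as in the model of \cite{K80}, or some maxmin planner strictly prefers an equal allocation to an unequal one.

Sparsity is restrictive when $n$ is large. If complete protection can be approached, the mild condition for $n=2$ is enough to decide $(\mathrm C_n)$ in populations of every size.

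\begin{corollary}\label{cor:large}
Suppose that $F_{c_k}$ converges weakly to the point mass at $0$ for some sequence $c_k\in\Theta$, and let $n\ge2$. Then $(\mathrm C_n)$ implies $(\mathrm E_2)$. If the technology is also $2$-sparse, then $(\mathrm C_n)$ holds if and only if it is affine.
\end{corollary}
\begin{proof}
Apply $(\mathrm C_n)$ to $(\theta-\delta,\theta+\delta,c_k,\dots,c_k)$ and $(\theta,\theta,c_k,\dots,c_k)$, and use Lemma \ref{lem:limit}. The last statement follows from Theorem \ref{th:affine} and \eqref{eq:known}.
\end{proof}

Resources may also produce a nonnegative benefit, such as years of life. The loss is then the negative of the benefit. In this setting the first implication in \eqref{eq:known} can be reversed, with no assumption on returns.

\begin{theorem}\label{th:benefit}
Let the laws of the benefits $B_\theta$ form an $n$-sparse technology, and let $F_\theta$ be the cdf of $-B_\theta$. For the technology $(F_\theta)$, convexity, $(\mathrm C_n^*)$ and $(\mathrm E_n^*)$ are equivalent.
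\end{theorem}
\begin{proof}
By \eqref{eq:known}, it suffices to derive convexity from $(\mathrm E_n^*)$. After a change of sign, $(\mathrm E_n^*)$ is the hypothesis of Proposition \ref{prop:key} for the benefits. Hence $\p(B_\theta>t)$ is convex in $\theta$ for $t>0$. For $x<0$, so is $F_\theta(x)=\lim_{t\uparrow-x}\p(B_\theta>t)$. For $x\ge0$ we have $F_\theta(x)=1$.
\end{proof}

\section{The severity model}\label{sec:severity}

\subsection{Setting}

A \emph{severity technology} is one for which $\theta\mapsto F_\theta^{-1}(u)$ is affine for every $u\in(0,1)$. The main example is the \emph{scale family} of a random variable $X$, in which $\Theta\subseteq(0,\infty)$ and $F_\theta$ is the cdf of $\theta X$. Here $\theta$ is the remaining exposure. Since majorization is invariant under affine changes of $\theta$, it does not matter whether we allocate exposure or protection. For a severity technology, replacing $\bm\gamma$ by $\Lambda\bm\gamma$ replaces the marginals $\mathbf F$ by $\Lambda\otimes\mathbf F$.

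The distributions in this section need not be sparse. We reduce to the counting bound by magnifying a small part of the distribution, in the manner of the tangent measures of \cite{P87}. For $0<p<q<1$, the \emph{window} $F^{[p,q]}$ is the law of $F^{-1}(p+(q-p)U)$.

\begin{lemma}\label{lem:window}
Suppose that $\sum_iF_i^{-1}=\sum_iG_i^{-1}$ and that each $G_i$ has an integrable left tail. If $\D(\mathbf F)\subseteq\D(\mathbf G)$, then for all $0<p<q<1$,
$$
\D\big(F_1^{[p,q]},\dots,F_n^{[p,q]}\big)\subseteq\D\big(G_1^{[p,q]},\dots,G_n^{[p,q]}\big).
$$
\end{lemma}

In the next statement, random variables stand for their laws as arguments of $\D$.

\begin{proposition}\label{prop:scale}
Let $Z$ be bounded and nondegenerate, and let $\delta_0\in(0,1/3]$. If $n=2$, or if $Z$ has an atom, then the following statement about $n$ summands is false:
\begin{equation}\label{eq:adm}
\D\big((1-\delta)Z,(1+\delta)Z,Z,\dots,Z\big)\subseteq\D(Z,\dots,Z)\quad\text{for all }\delta\in(0,\delta_0].
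\end{equation}
\end{proposition}

Both results are proved in Appendix \ref{sec:app}.

\subsection{Equity and aggregate ambiguity in the severity model}

\begin{theorem}\label{th:severity}
Consider a severity technology in which all left tails, or all right tails, are integrable.
\begin{enumerate}[(i)]
\item $(\mathrm E_2)$ holds if and only if the $F_\theta$ are translates of one another.
\item If the technology is the scale family of a nondegenerate variable with an atom, then $(\mathrm E_n)$ fails for every $n\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
After a change of sign, we may assume that the left tails are integrable. Fix $\theta_0\in\Theta$.

(i) If the $F_\theta$ are translates, the shift is affine in $\theta$, and $\D(\bm\theta)$ depends only on $\theta_1+\theta_2$. Conversely, assume $(\mathrm E_2)$ and write $F^{-1}_{\theta_0+s}=Q+sP$. Suppose that $P$ is not constant. Choose $\varepsilon>0$ with $\theta_0\pm\varepsilon\in\Theta$, and let $\mu=\mathrm dQ$ be the Stieltjes measure of $Q$ on $(0,1)$. Since $Q\pm\varepsilon P$ are increasing, $\mathrm dP=\rho\dd\mu$ for some $\rho$ with $|\rho|\le1/\varepsilon$, and $\mu(\rho\ne0)>0$.

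Write $I_h=[u-h,u+h]$. By the Lebesgue--Besicovitch differentiation theorem, $\mu$-almost every $u$ satisfies
$$
\lim_{h\downarrow0}\frac1{\mu(I_h)}\int_{I_h}|\rho-\rho(u)|\dd\mu=0
\quad\text{and}\quad
\liminf_{h\downarrow0}\frac{\mu(I_h)}h>0.
$$
Fix such a $u$ with $c:=\rho(u)\ne0$. There is a sequence $h_k\downarrow0$ with $\mu(I_{h_k/2})\ge\mu(I_{h_k})/4$, since otherwise $\mu(I_{2^{-j}})=O(4^{-j})$. For $v\in(0,1)$, define
$$
Q_k(v)=\frac{Q(u-h_k+2h_kv)-Q(u-h_k)}{\mu(I_{h_k})},
$$
and define $P_k$ by the same formula with $P$ in the numerator. Each $Q_k$ is increasing with values in $[0,1]$, and $Q_k(4/5)-Q_k(1/5)\ge1/4$. Moreover, $P_k-cQ_k\to0$ uniformly. By Helly's theorem, a subsequence of $Q_k$ converges pointwise to some $Q_\infty$, and $Z=Q_\infty(U)$ is bounded and nondegenerate.

Apply Lemma \ref{lem:window} to $\D(\theta_0-s,\theta_0+s)\subseteq\D(\theta_0,\theta_0)$ with the window $I_{h_k}$. After shifting and rescaling, it gives
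$$
\D\big((Q_k-sP_k)(U),(Q_k+sP_k)(U)\big)\subseteq\D\big(Q_k(U),Q_k(U)\big),\qquad|s|\le\varepsilon.
$$
By Lemma \ref{lem:limit}, $Z$ satisfies \eqref{eq:adm} with $n=2$ and $\delta_0=\min\{|c|\varepsilon,1/3\}$. This contradicts Proposition \ref{prop:scale}.

(ii) Let $Z$ have the law of a window of $F_{\theta_0}$ that is nondegenerate and has an atom. By Lemma \ref{lem:window}, $(\mathrm E_n)$ implies \eqref{eq:adm} for some $\delta_0>0$. This again contradicts Proposition \ref{prop:scale}.
\end{proof}

Part (ii) covers every nonnegative, nondegenerate loss that vanishes with positive probability, however large the population is.

\begin{corollary}\label{cor:conj}
Let $n\ge2$ and $\Theta=(0,\infty)$.
\begin{enumerate}[(i)]
\item For every nondegenerate $X$ with finite mean, the scale family of $X$ fails $(\mathrm C_n^*)$.
\item If $X$ has a gamma distribution with shape at most $1/(n-1)$, its scale family fails $(\mathrm E_n^*)$.
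\end{enumerate}
In particular, \eqref{eq:conj} fails for decreasing densities in every dimension $n\ge2$, even when the marginals lie in one scale family and all entries of $\Lambda$ equal $1/n$.
\end{corollary}
\begin{proof}
The mean is linear in $\theta$, so the stars can be dropped by Remark \ref{rem:mean}. Part (i) follows from Corollary \ref{cor:large} and Theorem \ref{th:severity}(i). In (ii), the technology is $n$-sparse by Example \ref{ex:sparse}. It is not affine, because its second moment is quadratic in $\theta$. Now apply Theorem \ref{th:affine}.
\end{proof}

\section{Analysis of frequent losses}\label{sec:dense}

We next consider losses measured on a finite scale $\{0,\dots,m\}$, in a population large enough that each interior level is expected to occur at least once. Two individuals at the same level $k$ can be moved to $k-1$ and $k+1$ without changing the total. This is the chip-firing move of \cite{ALSSTW89}. We control it through the stop-loss transform $\pi_F(k)=\int(x-k)_+\dd F(x)$, as in the potential-theoretic construction of \cite{CW76}.

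\begin{lemma}\label{lem:spread}
Let $G$ be a distribution on $\{0,\dots,m\}$ with $G(\{k\})\ge1/r$ for $0<k<m$. Let $X_1,\dots,X_r$ take values in $\{0,\dots,m\}$, with $\E[(X_i-k)_+]\le\pi_G(k)$ for all $i$ and $k=0,\dots,m$. Then there are $Y_1,\dots,Y_r\sim G$ with $\sum_iY_i\ge_{\rm st}\sum_iX_i$.
\end{lemma}
\begin{proof}
Consider the exchangeable laws on $\{0,\dots,m\}^r$ whose coordinate sum stochastically dominates $\sum_iX_i$ and whose marginal $\nu$ satisfies $\pi_\nu\le\pi_G$ on $\{0,\dots,m\}$. This set is compact. It is nonempty, since it contains the law of a uniform random permutation of $(X_i)$. Choose an element that maximizes $\sum_k\pi_\nu(k)$, and put $g=\pi_G-\pi_\nu$. Then $g\ge0$ and $g(m)=0$. It suffices to show that $g=0$, which gives $\nu=G$.

Otherwise, let $k$ be the largest maximizer of $g$, so that $k<m$ and $g(k)>g(k+1)\ge0$.

If $k=0$, then $\nu(\{0\})-G(\{0\})=g(0)-g(1)>0$. Whenever some coordinate is zero, raise a uniformly chosen zero coordinate to $1$ with a small probability.

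If $k\ge1$, then
$$
G(\{k\})-\nu(\{k\})=g(k-1)-2g(k)+g(k+1)<0.
$$
The expected number of coordinates equal to $k$ thus exceeds one, so at least two of them equal $k$ with positive probability. On this event, replace a uniformly chosen ordered pair of such coordinates by $(k-1,k+1)$ with a small probability.

In both cases exchangeability is preserved and the sum does not decrease. The value $\pi_\nu(k)$ increases slightly, and all other values of $\pi_\nu$ on $\{0,\dots,m\}$ stay the same. Since $g(k)>0$, this contradicts maximality.
\end{proof}

\begin{theorem}\label{th:dense}
Let $n\ge N\ge2$ be integers. Suppose that $X_\theta$ takes values in $\{0,\dots,m\}$, with probabilities continuous in $\theta$, and that $\p(X_\theta=k)\ge1/N$ for all $\theta$ and $0<k<m$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\theta\mapsto\E[(X_\theta-k)_+]$ is concave for $k=0,\dots,m-1$;
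\item $\D(\bm\gamma)\precsim\D(\bm\theta)$ whenever $\bm\theta\le_{\rm m}\bm\gamma$ in $\Theta^n$ and each value in $\bm\theta$ occurs at least $N$ times;
\item $(\mathrm E_n^*)$ holds.
\end{enumerate}
Moreover, $(\mathrm E_n)$ holds if and only if (i) holds and $\E[X_\theta]$ is affine in $\theta$. In that case (ii) holds with $\subseteq$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Write $\bm\theta=\Lambda\bm\gamma$ and take any coupling of the $F_{\gamma_i}$. As in \cite{CLLW22}, apply an independent random permutation matrix with mean $\Lambda$. The sum is unchanged, and the $i$th marginal becomes $\sum_j\Lambda_{ij}F_{\gamma_j}$. By (i), its stop-loss transform is at most that of $F_{\theta_i}$. Apply Lemma \ref{lem:spread} to each group of individuals with a common value of $\theta_i$. In each group, realize the stochastic dominance of the sums as an almost sure inequality. The resulting vector has marginals $F_{\theta_i}$, and its sum is at least the original one.

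(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Fix $\theta$ and $k$. Let $\bm\gamma=(\theta-\delta,\theta+\delta,\theta,\dots,\theta)$, $X_i=F_{\gamma_i}^{-1}(U)$ and $S=\sum_iX_i$. If $0<k<m$, then $\max_iF_{\gamma_i}(k-1)<\min_iF_{\gamma_i}(k)$ for small $\delta$. So it never happens that one $X_i$ is below $k$ while another is above $k$. The same is trivially true for $k=0$. Hence $(S-nk)_+=\sum_i(X_i-k)_+$. By (iii), $S\le_{\rm st}T$ for some sum $T$ of $n$ variables with cdf $F_\theta$. Therefore
$$
\sum_i\E[(X_i-k)_+]\le\E[(T-nk)_+]\le n\E[(X_\theta-k)_+].
$$
Thus $\theta\mapsto-\E[(X_\theta-k)_+]$ satisfies \eqref{eq:local}, which proves (i).

Finally, $(\mathrm E_n)$ forces the mean to be midpoint affine, hence affine. Conversely, an affine mean turns $\precsim$ into $\subseteq$, as in Remark \ref{rem:mean}.
\end{proof}

Part (ii) applies when resources are assigned to regions with at least $N$ inhabitants each. The next example shows that the constant $1/n$ in Definition \ref{def:sparse}(a) cannot be increased in Theorem \ref{th:affine}.

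\begin{example}\label{ex:sharp}
Let $\Theta=(0,1)$, $m=2$ and $0<\eta\le1/4$, and set
$$
\p(X_\theta=1)=\frac1n+\eta\theta^2,\qquad\p(X_\theta=2)=\eta\Big(2-\theta-\frac{\theta^2}2\Big).
$$
The loss decreases stochastically in $\theta$, and $\p(X_\theta>0)<1/n+2\eta$. The mean $1/n+\eta(4-2\theta)$ is affine, and $\E[(X_\theta-1)_+]=\p(X_\theta=2)$ is concave. So $(\mathrm E_n)$ holds by Theorem \ref{th:dense}. However, $F_\theta(0)$ is strictly concave in $\theta$, so the technology is neither affine nor convex.
\end{example}

\section{Further discussion on technologies}\label{sec:harmonic}

\subsection{Subharmonic technologies}

The proof of \eqref{eq:known} uses random exchanges of individuals. The sum is also unchanged by a random payment from one individual to another. Combining the two operations replaces convexity in $\theta$ by subharmonicity in $(\theta,x)$. For smooth technologies this means $\partial_\theta^2F_\theta(x)+\partial_x^2F_\theta(x)\ge0$.

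\begin{theorem}\label{th:harmonic}
If $(\theta,x)\mapsto F_\theta(x)$ is continuous and subharmonic on $\Theta\times\R$, then $(\mathrm C_n^*)$ holds for every $n\ge2$. If it is harmonic, then $(\mathrm C_n)$ holds for every $n\ge2$.
\end{theorem}
\begin{proof}
It suffices to treat one transfer, from $(a,b)$ to $(a',b')$ with $a<a'\le b'<b$ and $a+b=a'+b'$. Let $X_a$ and $X_b$ be the two losses involved, in an arbitrary coupling of all $n$ losses. Let $(W,W')$ be an independent planar Brownian motion started at $(a',0)$, and let $\tau$ be the exit time of $W$ from $(a,b)$. Define
$$
Y=X_{W_\tau}-W'_\tau,\qquad Y'=X_{a+b-W_\tau}+W'_\tau.
$$
Then $Y+Y'=X_a+X_b$. Since $F_\theta(x)$ is bounded and subharmonic, optional stopping gives
$$
\p(Y\le x)=\E[F_{W_\tau}(x+W'_\tau)]\ge F_{a'}(x).
$$
The process $(a+b-W,-W')$ is a Brownian motion started at $(b',0)$, so likewise $\p(Y'\le x)\ge F_{b'}(x)$. In the harmonic case both inequalities are equalities, which proves $(\mathrm C_n)$. In general, $Y$ and $Y'$ can be increased to variables with cdfs $F_{a'}$ and $F_{b'}$, which proves $(\mathrm C_n^*)$.
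\end{proof}

\begin{example}
The Cauchy scale family $F_\theta(x)=\frac12+\frac1\pi\arctan(x/\theta)$ is harmonic. So is
$$
F_\theta(x)=\frac12+\frac1\pi\arctan\frac{\sinh x}{\sin\theta}=\frac12+\frac1\pi\arg\tan\frac{\theta+\mathrm ix}2,\qquad\theta\in(0,\pi),
$$
which has smooth densities and exponential tails. Both families satisfy $(\mathrm C_n)$ for all $n$, and neither is affine. Hence sparsity in Theorem \ref{th:affine} cannot be replaced by smoothness and moment conditions alone.
\end{example}

\subsection{Stable scale families}

The integrability assumption in Theorem \ref{th:severity} is sharp among symmetric stable distributions.

\begin{theorem}\label{th:stable}
Let $X$ have characteristic function $\exp(-|\xi|^\alpha)$ with $0<\alpha\le2$, and let $\Theta=(0,\infty)$ and $n\ge2$. The scale family of $X$ satisfies $(\mathrm C_n)$ if and only if $\alpha\le1$.
\end{theorem}
\begin{proof}
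For $\alpha>1$, use Corollary \ref{cor:conj}(i). Let $\alpha\le1$ and consider a transfer from $(a,b)$ to $(a',b')$ as above. Put $A=a^\alpha$, $B=b^\alpha$, $A'=(a')^\alpha$ and $B'=(b')^\alpha$. By concavity, $c=(A'+B'-A-B)/2\ge0$. The numbers $A'-c$ and $B'-c$ add up to $A+B$ and differ by less than $B-A$, so they lie in $(A,B)$.

Denote the two given losses by $Z_A$ and $Z_B$, so that $Z_s$ has characteristic function $\exp(-s|\xi|^\alpha)$. Let $W$ be a Brownian motion started at $A'-c$, with exit time $\tau$ from $(A,B)$. Let $L$ be a L\'evy process with $\E[\exp(\mathrm i\xi L_s)]=\exp(-s|\xi|^{2\alpha}/2)$, which exists because $2\alpha\le2$. Let $V$ have characteristic function $\exp(-c|\xi|^\alpha)$. Take $W$, $L$, $V$ and the vector of losses to be independent, and set
$$
Y=Z_{W_\tau}+L_\tau+V,\qquad Y'=Z_{A+B-W_\tau}-L_\tau-V.
$$
Then $Y+Y'=Z_A+Z_B$. With $\lambda=|\xi|^\alpha$, the martingale $\exp(-\lambda W_s-\lambda^2s/2)$ is bounded up to time $\tau$. Hence
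$$
\E[e^{\mathrm i\xi Y}]=e^{-c\lambda}\,\E[e^{-\lambda W_\tau-\lambda^2\tau/2}]=e^{-A'\lambda},
$$
so $Y$ has the law of $a'X$. The same computation for $A+B-W$ shows that $Y'$ has the law of $b'X$.
\end{proof}

The index $\alpha=1$ is also where diversification stops reducing the Value-at-Risk of independent stable risks \citep{I09}. Theorem \ref{th:stable} shows that the same index governs the whole aggregation set when dependence is unknown.

\section{Conclusion}

Whether equity increases the ambiguity of the total loss depends on how resources act. For sparse losses, equity enlarges the aggregation set exactly when the technology is affine. Under severity reduction with an integrable tail, the conflict holds for two individuals only in the case of translations. For frequent losses on a finite scale, it is governed by concavity of the stop-loss transform.

These results do not classify all technologies. We leave open which atomless scale families satisfy $(\mathrm E_n)$ for a given $n\ge3$. Uniform distributions do, gamma distributions with shape at most $1/(n-1)$ do not, and our argument does not decide the exponential case. We also leave open the exact condition for $(\mathrm C_n^*)$ for sparse losses with increasing returns, and for $(\mathrm C_n)$ in Section \ref{sec:dense} when groups may be small.

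\appendix
\section{Additional proofs}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $C=\sum_iF_i^{-1}=\sum_iG_i^{-1}$. Take any coupling of the windows $F_i^{[p,q]}$, independent of $U$, and call its sum $S_0$. Use this coupling when $U\in(p,q]$, and use $(F_i^{-1}(U))_i$ otherwise. This defines a coupling of $\mathbf F$. Let $H$ be the quantile function of its sum. Since $C(p)\le S_0\le C(q)$, we have $H=C$ almost everywhere outside $(p,q)$, and $H(p+(q-p)U)$ has the law of $S_0$. Since $(q-p)\E[S_0]=\int_p^qC$, it follows that $\int_0^rH=\int_0^rC$ for $r\in\{p,q\}$.

By hypothesis, there are $Y_i\sim G_i$ and a uniform variable $V$ with $\sum_iY_i=H(V)$. For $r\in\{p,q\}$,
\begin{equation}\label{eq:lower}
\sum_i\E[Y_i\one_{\{V\le r\}}]=\int_0^rH=\sum_i\int_0^rG_i^{-1},
\end{equation}
and the right side is finite. With $c_i=G_i^{-1}(r)$,
$$
\E[(Y_i-c_i)\one_{\{V\le r\}}]\ge-\E[(c_i-Y_i)_+]=\int_0^r(G_i^{-1}-c_i).
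$$
By \eqref{eq:lower}, equality holds for each $i$. This forces $\{Y_i<c_i\}\subseteq\{V\le r\}\subseteq\{Y_i\le c_i\}$ up to null sets. Therefore, for every Borel set $E$,
$$
\p(Y_i\in E,\ V\le r)=\p(G_i^{-1}(U)\in E,\ U\le r).
$$
Subtract the identity for $r=p$ from that for $r=q$. Conditionally on $p<V\le q$, each $Y_i$ then has law $G_i^{[p,q]}$, and $\sum_iY_i=H(V)$ has the law of $S_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Fix $n$ and $\delta_0$. Call a bounded, nondegenerate variable, or its law, \emph{admissible} if it satisfies \eqref{eq:adm}. Admissibility is preserved by the maps $Z\mapsto aZ+b$ with $a\ne0$. By Lemmas \ref{lem:window} and \ref{lem:limit}, it also passes to nondegenerate windows and to bounded, nondegenerate weak limits. Since $(1+\delta)/(1-\delta)\le2$, the marginals on the left of \eqref{eq:adm} satisfy the first inequality of \eqref{eq:compare} for all $t>0$ whenever $Z\ge0$.

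\medskip\noindent\emph{Step 1: two kinds of laws are not admissible.}
Suppose that $Z\ge0$ is admissible with cdf $F$. Assume either that $\p(Z>0)\le1/n$, or that $n=2$ and $Z$ is uniform on $[0,1]$. By Lemma \ref{lem:exact}(i)--(ii) and \eqref{eq:tails},
$$
2\bar F(t)\le\bar F\Big(\frac t{1-\delta_0}\Big)+\bar F\Big(\frac t{1+\delta_0}\Big),\qquad t>0.
$$
Both sides integrate to $2\E[Z]$, so they agree almost everywhere. Multiplying by $2t$ and integrating gives $2\E[Z^2]=(2+2\delta_0^2)\E[Z^2]$, a contradiction.

\medskip\noindent\emph{Step 2: an admissible law has no atom.}
Suppose that an admissible $Z$ with cdf $F$ has an atom at $z$. After a change of sign if necessary, $u=F(z)<1$. For small $h$, the window $[u-(n-1)h,u+h]$ of $Z-z$ is nonnegative, and it is positive with probability $1/n$. This contradicts Step 1 and proves the proposition for laws with an atom.

From now on, $n=2$, and we suppose that an admissible $Z$ with cdf $F$ exists.

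\medskip\noindent\emph{Step 3: reduction to a singular law.}
If $F^{-1}$ jumped at some $u\in(0,1)$, the windows $[u-h,u+h]$ would converge to a two-point law, contrary to Step 2. So $F$ is continuous and strictly increasing on its support, which is an interval. If $F'(x)\in(0,\infty)$ at an interior point, then the law of $(Z-x)/h$ given $x\le Z\le x+h$ converges to the uniform law, contrary to Step 1. Both $F$ and $F^{-1}$ are differentiable almost everywhere, so both have derivative zero almost everywhere. In particular, $F'=\infty$ at some interior point. Take a window starting at that point and rescale it. We may thus assume that $F$ is a continuous increasing bijection of $[0,1]$ with
$$
\lim_{y\downarrow0}F(y)/y=\infty\quad\text{and}\quad F'=0\text{ almost everywhere}.
$$

\medskip\noindent\emph{Step 4: a set of record points.}
Let $w(y)=y(2-y)$, and for $x\in(0,1)$ define
$$
M(x)=\min_{0<y\le x}\frac{F(y)}{w(y)},\qquad A=\Big\{x\in(0,1):\frac{F(x)}{w(x)}=M(x)\Big\}.
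$$
The function $M$ is decreasing, and it is not constant because it tends to $\infty$ at $0$. For $x\le y\le x'$ we have $F(y)/w(y)\ge M(x)w(x)/w(x')$. Hence
$$
M(x)w(x)/w(x')\le M(x')\le M(x),
$$
and $M$ is locally Lipschitz. It is locally constant outside the relatively closed set $A$. Therefore $A$ has positive Lebesgue measure. Fix a density point $x_0\in A$ with $F'(x_0)=0$. By the definition of $A$,
\begin{equation}\label{eq:record}
\frac{F(vx)}{F(x)}\ge\frac{w(vx)}{w(x)}\ge v\Big(1+\frac{(1-v)x}2\Big),\qquad x\in A,\ v\in[0,1].
\end{equation}

\medskip\noindent\emph{Step 5: midpoint concavity on $A$ near $x_0$.}
Take $x_1<x_2$ in $A$, and put
$$
\delta=\frac{x_2-x_1}{x_1+x_2},\qquad t=\frac{2x_1x_2}{x_1+x_2},
$$
so that $1-\delta=t/x_2$ and $1+\delta=t/x_1$. If $x_1$ and $x_2$ are close enough to $x_0$, then
$$
\delta\le\delta_0,\qquad x_2\le\tfrac32x_1,\qquad F(x_2)\le(1+x_1/4)F(x_1).
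$$
We apply Lemma \ref{lem:exact}(ii) at $t$ to the laws of $(1-\delta)Z$ and $(1+\delta)Z$. Here $p=1-F(x_2)$, $W_1=tZ'/x_2$ and $W_2=tZ'/x_1$, where $Z'$ has the law of $Z$ given $Z\le x_2$. By \eqref{eq:record}, $\p(R_1\le vt)=F(vx_2)/F(x_2)\ge v$ for $v\in[0,1]$. For $v\le1/2$,
$$
\p(R_2\le vt)\ge\frac{F(vx_1)}{F(x_2)}\ge v\Big(1+\frac{x_1}4\Big)\frac{F(x_1)}{F(x_2)}\ge v.
$$
For $v\ge1/2$, the bound $W_2\le3t/2$ gives
$$
\p(R_2>vt)=\frac{F(x_1)-F(vx_1)}{F(x_2)}\le1-v.
$$
So the pair is exact at $t$, and \eqref{eq:tails} gives $2\bar F(t)\le\bar F(x_1)+\bar F(x_2)$. Since $t\le(x_1+x_2)/2$,
\begin{equation}\label{eq:mid}
F\Big(\frac{x_1+x_2}2\Big)\ge\frac{F(x_1)+F(x_2)}2.
\end{equation}

\medskip\noindent\emph{Step 6: the uniform law is a limit of windows.}
Put $D(h)=F(x_0+h)-F(x_0)$. The ratio $D(h)/h$ is positive and continuous for $h>0$, and it tends to $0$ as $h\downarrow0$. Let $h_k$ maximize it over $(0,1/k]$, and define $H_k(v)=D(vh_k)/D(h_k)$ for $v\ge0$. Then $H_k(1)=1$ and $H_k(v)\le v$ on $[0,1]$. Let $L=\liminf_kH_k$ and $L^+(v)=\inf_{v'>v}L(v')$. Both are increasing with values in $[0,\infty]$.

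Fix $0\le v_1<v_2\le1$ and $0<\eta<v_2-v_1$. Since $x_0$ is a density point, for large $k$ the set $A$ meets both intervals $x_0+h_k(v_j+\eta,v_j+2\eta)$, $j=1,2$. By \eqref{eq:mid} and monotonicity,
$$
H_k\Big(\frac{v_1+v_2}2+2\eta\Big)\ge\frac{H_k(v_1+\eta)+H_k(v_2+\eta)}2.
$$
Letting $k\to\infty$ and then $\eta\downarrow0$ shows that $L^+$ is midpoint concave on $[0,1]$. As $L^+(0)\ge0$ and $L^+(1)\ge1$, we get $L^+(v)\ge v$ for all dyadic $v\in[0,1]$. Hence $L(v)\ge v$ on $[0,1]$, and so $H_k(v)\to v$ there.

On $[0,1]$, $H_k$ is the cdf of $(Z-x_0)/h_k$ given $x_0\le Z\le x_0+h_k$, which is admissible. Thus the uniform law is admissible, contrary to Step 1.
\end{proof}

\end{document}
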